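\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\alg}{\mathrm{ALG}}
\newcommand{\E}{\mathbb{E}}

\title{Sponsored Search Auctions Beyond a Single Query: The Price of Private Allowances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sponsored Search Auctions Beyond a Single Query}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In the allowance model of Xu, Peng, Xu and Yang, an advertiser maximizes value until her payment reaches an allowance, and is quasi-linear beyond it. In a single sponsored search auction, private allowances cost only a constant factor in welfare. An allowance, however, covers a whole campaign, whose queries must be sold as they arrive. We determine the cost of private allowances for adversarial queries and an unknown horizon, over all universally truthful mechanisms with nonnegative payments.

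Suppose that there are $n$ bidders, that a query has up to $n$ slots, and that the click-through rate of a slot does not depend on the ad. With public allowances, the competitive ratio $1+\epsilon$ remains achievable. With private allowances, no constant ratio is. The optimal ratio is $\Theta(\sqrt{\log n/\log\log n})$ for randomized mechanisms that may allocate slots fractionally. If slots are allocated whole, it is $\Theta(\log n/\log\log n)$ for randomized mechanisms and $\Theta(n)$ for deterministic ones. The lower bounds hold even if payments are deferred to the end and every bidder turns out to be quasi-linear. When ads have query-dependent quality scores, the randomized lower bounds hold already for single-slot queries, and we give a randomized fractional mechanism with ratio $O(\log^2 n)$.
\end{abstract}

\section{Introduction}

Advertisers in a search market do not share one objective. Some maximize value minus payment. Others use auto-bidding tools that maximize value subject to a bound on the average price of a click~\cite{ABM19}. The VCG auction is truthful for the first group, and the generalized second price auction is truthful for the second, up to ties~\cite{WCN17}. A platform that cannot tell the groups apart needs one mechanism for both.

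Lv et al.~\cite{Lv23} gave such a mechanism for a single position auction, with approximation ratio $2$. Xu, Peng, Xu and Yang~\cite{XPXY24} then introduced \emph{allowance utilities}, which interpolate between the two groups: a bidder ignores her payment up to an allowance and bears the excess. They obtained the ratio $1+\epsilon$ for public allowances and a constant ratio for private ones. These results suggest that not knowing the advertisers' objectives is cheap.

Both papers sell one results page. In practice, allowances and price constraints apply to a campaign, and each query must be sold before the later ones are seen. For quasi-linear bidders this changes nothing, since one can run VCG on every query. For auto-bidders, running a standard auction on every query is not incentive compatible~\cite{AMP23}. We ask whether \emph{any} mechanism keeps a constant fraction of the welfare when allowances are private and queries arrive online, and if not, how much can be kept.

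Auctions with online supply were introduced by Mahdian and Saberi~\cite{MS06}. Babaioff, Blumrosen and Roth~\cite{BBR10} proved superconstant welfare lower bounds for unit-demand bidders who must be charged at the time of sale. Devanur, Sivan and Syrgkanis~\cite{DSS18} ruled out finite deterministic ratios for multi-parameter valuations. Goel, Mirrokni and Paes Leme~\cite{GMP13} showed that the clinching auction for identical goods and public budgets can be run online. We use their model of online supply. Our bidders have one value per click and no capacity, and they may be charged at the end, so the earlier impossibility results do not apply.

\subsection{Our Contributions}

We consider $n$ bidders and an adversarial stream of position auctions, each with up to $n$ slots. Payments are nonnegative, and randomized mechanisms must be truthful for every outcome of their coins, as the mechanisms of~\cite{XPXY24} are. Except in the last item, the click-through rate of a slot does not depend on the ad, again as in~\cite{XPXY24}.

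\begin{itemize}
\item With public allowances, online arrival is harmless: a deterministic mechanism has ratio $1+\epsilon$ (Theorem~\ref{thm:public}). This is a simple adaptation of~\cite{XPXY24}.

\item With private allowances, we find the optimal competitive ratio up to a constant factor (Theorem~\ref{thm:private}). It is
\[ \Theta\bigl(\sqrt{\log n/\log\log n}\bigr) \]
for randomized mechanisms with fractional allocations. With integral allocations, it is $\Theta(\log n/\log\log n)$ for randomized mechanisms and $\Theta(n)$ for deterministic ones.

\item With public quality scores that depend on the ad and the query, both randomized lower bounds hold for single-slot queries. We give a randomized fractional mechanism with ratio $O(\log^2 n)$ (Theorem~\ref{thm:quality}). Here our bounds do not match.
\end{itemize}

If the stream were known in advance, one could add up its click-through rates and run the constant-factor mechanism of~\cite{XPXY24} once. Thus private allowances and online arrival each cost at most a constant, while together they do not.

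The reason is that cheap clicks leave a surplus, and a value maximizer spends her surplus on expensive clicks. If the cheap clicks arrive later, then the expensive ones that she can now afford have already been sold, and she would have done better by overbidding. A truthful mechanism must either withhold the cheap clicks or have sold the expensive ones along a gently rising supply curve. Our lower bound measures this trade-off, and our fractional mechanism balances its two sides.

\subsection{Paper Organization}

Section~\ref{sec:pre} defines the model. Sections~\ref{sec:public} and~\ref{sec:private} treat public and private allowances, and Section~\ref{sec:quality} adds quality scores. Section~\ref{sec:con} lists what remains open.

\section{Preliminaries}\label{sec:pre}

There are $n$ bidders and a stream of queries $t=1,\dots,T$. The slots of query $t$ have click-through rates (CTRs) $\alpha^t_1\ge\dots\ge\alpha^t_n\ge\alpha^t_{n+1}=0$, where missing slots have CTR $0$. An \emph{integral} allocation of a query gives each slot to at most one bidder and each bidder at most one slot. A \emph{fractional} allocation is a convex combination of integral ones, which models splitting the traffic. The CTR that a bidder receives, summed over the queries, is her number of \emph{clicks}.

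\paragraph{Allowance Utility.}
Bidder $i$ has a value $v_i>0$ per click and an allowance $\gamma_i\in[0,\infty]$. Following~\cite{XPXY24}, her utility for $x$ clicks at total payment $p$ is
\begin{equation}\label{eq:utility}
u_i=\begin{cases} v_ix-(p-\gamma_i)^+ & \text{if } p\le v_ix,\\ -\infty&\text{otherwise.}\end{cases}
\end{equation}
We call $(x,p)$ \emph{affordable} if $p\le v_ix$. The allowance $0$ gives a quasi-linear bidder, and $\infty$ gives a value maximizer.

\paragraph{Online Mechanisms.}
Bidders report once, before the stream starts. The allocation of query $t$ depends only on the reports and on queries $1,\dots,t$. In particular, it does not depend on $T$. Payments are nonnegative and may be computed when the stream ends.

\begin{definition}
A deterministic mechanism is \emph{truthful} if, for every stream and all reports of the others, a true report maximizes a bidder's utility and makes it nonnegative. A randomized mechanism is truthful if it is a distribution over deterministic truthful mechanisms. It has \emph{competitive ratio} $\rho$ if its welfare $\alg=\sum_iv_ix_i$ satisfies $\E[\alg]\ge\opt/\rho$ for all types and streams, where $\opt$ is the maximum welfare.
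\end{definition}

A \emph{take-it-or-leave-it offer} consists of a number of clicks and a price $\theta$ per click, both independent of the bidder's report. Accepting exactly when $v_i\ge\theta$ is optimal for every allowance, so such offers are truthful.

\paragraph{Layers.}
We split query $t$ into \emph{layers} $(b,a)$, one for each $b\in[n]$ with $a=\alpha^t_b-\alpha^t_{b+1}>0$. A layer stands for $b$ slots of CTR $a$. Suppose that in every layer each bidder gets at most $a$ clicks and all bidders together get at most $ab$. Then any $m$ bidders get at most $\alpha^t_1+\dots+\alpha^t_m$ clicks from the query. These inequalities define a polymatroid whose vertices are integral allocations~\cite{Edm70}, so the clicks can be delivered by a fractional allocation.

Let $v_{(1)}\ge v_{(2)}\ge\cdots$ be the sorted values, padded with zeros. Put $A_b=\sum_t(\alpha^t_b-\alpha^t_{b+1})$ and $A=\sum_bA_b=\sum_t\alpha^t_1$. Then
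\begin{equation}\label{eq:opt}
\opt=\sum_bA_b\,(v_{(1)}+\dots+v_{(b)}).
\end{equation}

\section{Public Allowance}\label{sec:public}

We first record that known allowances cause no difficulty. The allocation rule below is that of~\cite{XPXY24}, and the payment rule is a variant of theirs.

\begin{theorem}\label{thm:public}
With public allowances, for every $\epsilon>0$ there is a deterministic truthful online mechanism with integral allocations and competitive ratio $1+\epsilon$.
\end{theorem}

\begin{proof}
Round the bids down to powers of $1+\epsilon$ and rank them, breaking ties by index. Give the $j$-th bidder slot $j$ of every query. This is online and has ratio $1+\epsilon$.

Fix a bidder of type $(v,\gamma)$ and the other bids. She gets $x_j$ clicks if her bid lies in $[\theta_j,\theta_{j+1})$, for some $0=\theta_0<\theta_1<\cdots$ and $x_0<x_1<\cdots$. Charge $p_0=0$ and
\[ p_j=\min\bigl\{\theta_jx_j,\ \max\{p_{j-1},\gamma\}+\theta_j(x_j-x_{j-1})\bigr\}. \]
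Then $(p_j-\gamma)^+\le(p_{j-1}-\gamma)^++\theta_j(x_j-x_{j-1})$. So if $\theta_j\le v$, outcome $j$ is affordable and at least as good as outcome $j-1$. If $\theta_j>v$ and outcome $j$ is affordable, then $p_j$ equals the second term of the minimum, and the inequality is tight. In that case outcome $j-1$ is affordable and at least as good as outcome $j$. Hence the true bid is optimal.
\qed\end{proof}

\section{Private Allowance}\label{sec:private}

This section proves our main result.

\begin{theorem}\label{thm:private}
With private allowances, the optimal competitive ratio of truthful online mechanisms in the model of Section~\ref{sec:pre} is
\begin{enumerate}
\item[(1)] $\Theta(\sqrt{\log n/\log\log n})$ for randomized fractional mechanisms;
\item[(2)] $\Theta(\log n/\log\log n)$ for randomized integral mechanisms;
\item[(3)] $\Theta(n)$ for deterministic integral mechanisms.
\end{enumerate}
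\end{theorem}

We start with the lower bounds, since they explain the design of the mechanisms.

\subsection{Lower Bounds}\label{sec:lower}

Fix a deterministic truthful mechanism, a stream, a bidder and the other reports. Let $x_t(v)$ be her clicks from the first $t$ queries when she reports $(v,0)$. By Myerson's lemma~\cite{Mye81}, $x_t$ is nondecreasing, and the utility of type $(v,0)$ if the stream ends after query $t$ is
\[ U_t(v)=\int_0^vx_t(u)\,du. \]
There is no additive constant because this utility lies between $0$ and $vx_t(v)$. The next lemma is the only place where the lower bounds use a nonzero allowance.

\begin{lemma}\label{lem:freeze}
Suppose that the bidder can get at most $a>0$ clicks from query $t$, and that $w=\inf\{u: x_{t-1}(u)\ge2a\}$ is finite. Then $U_t(w)\le2U_{t-1}(w)$.
\end{lemma}

\begin{proof}
Take $u>w$ with $U_t(u)>0$. After $t$ queries, the report $(u,0)$ yields $x=x_t(u)\ge2a$ clicks at the average price $z_0=u-U_t(u)/x$. Let $z\in(z_0,u)$. A bidder of type $(z,\infty)$ can afford this outcome, so her true report yields at least $x$ clicks after $t$ queries. It therefore yields at least $x-a\ge x/2$ clicks after $t-1$ queries. If the stream ends there, she pays at most $z$ per click.

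Type $(u,0)$ could make that report, so $U_{t-1}(u)\ge(u-z)x/2$. Letting $z\downarrow z_0$ gives $U_t(u)\le2U_{t-1}(u)$. This inequality is trivial if $U_t(u)=0$. Now let $u\downarrow w$.
\qed\end{proof}

\begin{lemma}\label{lem:det}
Every deterministic truthful integral mechanism has ratio at least $n/8$.
\end{lemma}

\begin{proof}
Let query $1$ have one slot of CTR $1$, and let query $2$ have $n$ slots of CTR $1/2$. All allowances are $0$. If the ratio is finite, each bidder $i$ has a finite threshold $w_i$ for winning query $1$, which depends only on the other values. Since $U_1(w_i)=0$, Lemma~\ref{lem:freeze} gives $U_2(w_i)=0$. So she gets nothing at all if $v_i<w_i$.

At most one bidder has $v_i>w_i$. If the values are independent and uniform on $n$ points of $[1,2]$, then the expected number of bidders with $v_i=w_i$ is at most $1$. Hence on some profile at most two bidders are served. There $\alg\le4$, while $\opt\ge n/2$.
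\qed\end{proof}

A randomized mechanism can reserve different bidders for different queries, so we need many queries. A fractional mechanism can also make $x_{t-1}$ flat just below the level $2a$, which weakens Lemma~\ref{lem:freeze}. We prevent this by making $a$ unpredictable.

\begin{lemma}\label{lem:rand}
Every randomized truthful mechanism has ratio $\Omega(\sqrt{\log n/\log\log n})$. If it is integral, its ratio is $\Omega(\log n/\log\log n)$.
\end{lemma}

\begin{proof}
Take integers $L\ge4$ and $h$ such that $R=2^h\ge L^3$ and $n\ge4R^{4L}$. Put $\nu_t=L^{-t}$ and $m_t=R^{4t}$. All allowances are $0$, and the values are independent. For each $t\in[L]$, a value equals $\nu_t$ with probability $m_t/n$ and $2\nu_t$ with probability $m_t/(Ln)$. With the remaining probability it equals $\nu_{L+1}$.

Query $t\in[L]$ has $m_t$ slots of CTR $a_t=2^{\xi_t}R^{-2t}$, where the $\xi_t$ are uniform on $\{0,\dots,h-1\}$ and independent of each other and of the values. Let $Z_t=m_t\nu_ta_t$. Then
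\[ R^{-2t}\le a_t\le R^{1-2t}/2,\qquad a_{t-1}\ge2Ra_t,\qquad Z_t\ge2L^2Z_{t-1}. \]
Let $\alg_t$ and $\opt_t$ refer to the stream that ends after query $t$. The number of bidders of value $\nu_t$ has mean $m_t$ and variance at most $m_t$, so $\E[\opt_t/Z_t]\ge1/2$. A mechanism of ratio $\rho$ thus satisfies $\sum_t\E[\alg_t/Z_t]\ge L/(2\rho)$. We show that, for suitable $h$, this sum is at most $29$ for every deterministic truthful mechanism.

\smallskip\noindent\emph{Reduction to one bidder.}
Condition on the CTRs. The values above $\nu_t$ have expected sum at most $3m_t\nu_t/L$, so they contribute at most $3Z_t/L$ in query $t$. The values below $\nu_t$ are at most $2\nu_t/L$, so they contribute at most $2Z_t/L$. The first bound also shows that each query $s$ has expected welfare at most $2Z_s$. Hence the queries before $t$ contribute at most $Z_t/L$.

It remains to count the bidders of value exactly $\nu_t$. Choose a bidder uniformly at random, let $x_t(\cdot)$ be her allocation function, and set $\sigma_t=\min\{1,x_t(\nu_t)/a_t\}$. Since $x_t(\cdot)$ is independent of her own value,
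\begin{equation}\label{eq:reduce}
\sum_t\E[\alg_t/Z_t]\le6+\E\sum_t\sigma_t .
\end{equation}

\smallskip\noindent\emph{Applying Lemma~\ref{lem:freeze}.}
Let $\tau$ be the first $t$ with $\sigma_t\ge1/L$, or $L$ if there is none. Then $\sum_{t\le\tau}\sigma_t\le2$. We claim that for $t>\tau$,
\begin{equation}\label{eq:sigma}
\sigma_t\le\frac{4x_{t-1}(2\nu_t)}{a_t}+4\int_{\nu_L}^1F_t(u)\frac{du}{u},
\quad F_t(u):=\frac{x_{t-1}(u)}{a_t}\,\mathbf 1[x_{t-1}(u)<2a_t].
\end{equation}
This is trivial if $x_{t-1}(2\nu_t)\ge2a_t$. Otherwise, since $x_{t-1}(1)\ge a_\tau/L\ge2a_t$, the point $w$ of Lemma~\ref{lem:freeze} lies in $[2\nu_t,1]$. Therefore
\[ \frac w2\,x_t(\nu_t)\le U_t(w)\le2U_{t-1}(w)\le2w\Bigl(x_{t-1}(2\nu_t)+\int_{2\nu_t}^wx_{t-1}(u)\frac{du}u\Bigr), \]
and \eqref{eq:sigma} follows because $x_{t-1}(u)<2a_t$ for $u<w$.

\smallskip\noindent\emph{The first term of \eqref{eq:sigma}.}
The bidders of value $2\nu_t$ get $(m_t/L)\,\E[x_{t-1}(2\nu_t)]$ clicks in expectation from the first $t-1$ queries. These queries contain at most $R^{2t-1}$ clicks. Hence $\E[x_{t-1}(2\nu_t)/a_t]\le L/R$, and the first terms sum to at most $4L^2/R\le1$ in expectation.

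\smallskip\noindent\emph{The second term, for integral mechanisms.}
Here $x_{t-1}(u)$ is either $0$ or at least $a_{t-1}\ge2a_t$, so $F_t=0$. We take $h=\lceil3\log_2L\rceil$, which allows $L=\Omega(\log n/\log\log n)$.

\smallskip\noindent\emph{The second term, for fractional mechanisms.}
Fix $u$ and let $\zeta_t=R^{2t}x_{t-1}(u)$. The mechanism is online, so $\zeta_t$ is independent of $\xi_t$. Averaging $F_t(u)=\zeta_t2^{-\xi_t}\mathbf 1[\zeta_t2^{-\xi_t}<2]$ over $\xi_t$ gives
\[ \E[F_t(u)]\le\frac1h\,\E\bigl[\min\{4,2\zeta_t\}\,\mathbf 1[\zeta_t<R]\bigr]. \]
Clicks are never taken back, so $\zeta_{t+1}\ge R^2\zeta_t$. When we sum the bracket over $t$, the last $t$ with $\zeta_t<R$ contributes at most $4$, and the earlier ones contribute at most $2(R^{-1}+R^{-3}+\cdots)\le1$. Thus $\sum_t\E[F_t(u)]\le5/h$, and the second terms sum to at most $20L\ln L/h$ in expectation. This is at most $20$ for $h=\lceil L\log_2L\rceil$, which allows $L=\Omega(\sqrt{\log n/\log\log n})$.

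In both cases \eqref{eq:reduce} is at most $6+2+1+20=29$, so $\rho\ge L/58$.
\qed\end{proof}

Lemma~\ref{lem:rand} also covers bidders who apply \eqref{eq:utility} to their expected clicks and expected payments. For such bidders, the expectation of a randomized online mechanism is a deterministic fractional one.

\subsection{Fixed-Price Auctions}\label{sec:fixed}

Our simplest mechanism is the \emph{top-slot auction}, which uses the rounding idea of~\cite{XPXY24}. Round the bids down to powers of $2$, and give the first slot of every query to the highest rounded bid, breaking ties by index. The winner pays her smallest winning bid per click. This is a take-it-or-leave-it offer, and its welfare is at least $v_{(1)}A/2\ge\opt/(2n)$. We may therefore assume from now on that $n$ exceeds a large constant.

The other mechanisms use random sampling. Each bidder independently joins the \emph{sample} $S$ or the set of \emph{buyers}, with probability $1/2$ each. Bidders in $S$ get nothing and pay nothing. If $S$ is empty, nothing is sold. Otherwise let $W$ be the highest value in $S$, and define
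\[ D=1+\ln n,\qquad r=D^{1/6}\ge2,\qquad J=\lceil\log_rn\rceil, \]
\[ g_j=Wr^{-j},\qquad N_j=1+|\{i\in S:v_i\ge g_j\}|\qquad(j\in\mathbb Z). \]
The \emph{class} $j(b)$ of $b\in[n]$ is the smallest $j\in\{0,\dots,J\}$ with $N_j>4b$, or $J$ if there is none. In either case,
\begin{equation}\label{eq:class}
N_{j(b)-1}\le4b.
\end{equation}
For the analysis, let $I_b$ consist of those among the $b$ highest buyers whose value is at least $g_{j(b)}$, and let $v(I_b)$ be their total value.

Sort all bidders by decreasing value. Call the partition \emph{good} if the first bidder is in $S$ and, for every $2\le m\le n$, each side contains at least $m/4$ of the first $m$ bidders. Balance conditions of this kind are standard~\cite{FFHK05}.

\begin{lemma}\label{lem:good}
The partition is good with probability $\Omega(1)$. If it is good, then every buyer has value at most $W$, at most $3N_j$ buyers have value at least $g_j$, and
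\[ \opt\le5v_{(1)}A+4\sum_bA_b\,v(I_b). \]
\end{lemma}

\begin{proof}
By the strong law of large numbers there is an integer $m_0\ge1$ with the following property. With probability at least $1/2$, for all $m$, each face appears at least $m/4-m_0$ times in the first $m$ tosses of a fair coin. The partition is good if the first $4m_0$ bidders alternate between the sides, starting with $S$, and the remaining tosses satisfy this condition.

The two claims about buyers follow from the definition. The $m$-th highest buyer has value at least $v_{(4m-2)}$, so the $b$ highest buyers have total value at least $(v_{(2)}+\dots+v_{(b)})/4$. If $N_{j(b)}>4b$, then $v_{(4b)}\ge g_{j(b)}$ and they all belong to $I_b$. Otherwise $j(b)=J$, and those outside $I_b$ have total value at most $ng_J\le v_{(1)}$. Now use \eqref{eq:opt}.
\qed\end{proof}

\begin{algorithm}[tb]
\caption{\; Fixed-Price Auction}\label{alg:fixed}
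\begin{algorithmic}[1]
\STATE {\bfseries Input:} the partition and a set $Q\subseteq\{0,\dots,J\}$ determined by the sample. If $Q$ is empty, sell nothing.
\STATE Invite each buyer independently with probability $1/24$.
\STATE Give each invited buyer an independent uniform price from $\{g_{j-1},g_j:j\in Q\}$. She \emph{accepts} if her value is at least this price.
\STATE Rank the accepting buyers by decreasing price, breaking ties by index.
\STATE In every query, give slot $m$ to the buyer of rank $m$, at her price per click.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:fixed} is integral, and it is truthful because it makes take-it-or-leave-it offers. It resembles the random-guess mechanism of~\cite{BBR10}, except that prices are drawn separately for each buyer. As a result, the two losses in the next lemma add instead of multiplying.

\begin{lemma}\label{lem:fixed}
For every good partition, Algorithm~\ref{alg:fixed} satisfies
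\[ \sum_{b:\,j(b)\in Q}A_b\,v(I_b)\le O(|Q|+r)\cdot\E[\alg]. \]
\end{lemma}

\begin{proof}
Let $Y_b$ be the total value of the buyers of rank at most $b$, so that $\alg=\sum_bA_bY_b$. Fix $b$ with $j=j(b)\in Q$. A buyer receives any given price with probability at least $1/(48|Q|)$.

Consider $i\in I_b$ with $v_i\ge g_{j-1}$, and suppose that she receives the price $g_{j-1}$. Only invited buyers of value at least $g_{j-1}$ can precede her. By \eqref{eq:class}, their expected number is at most $12b/24$. By Markov's inequality, her rank is at most $b$ with probability at least $1/2$. So she contributes at least $v_i/(96|Q|)$ to $\E[Y_b]$.

The other members of $I_b$ have values in $[g_j,rg_j)$, and hence total value at most $rbg_j$. Let $\mathcal F$ be the event that at least $b$ buyers accept prices of at least $g_j$. If $\Pr[\mathcal F]\ge1/2$, then $\E[Y_b]\ge bg_j/2$. Otherwise, for each such member $i$, with probability at least $1/2$ fewer than $b$ \emph{other} buyers accept such prices. This event is independent of her receiving the price $g_j$, so she contributes at least $v_i/(96|Q|)$.
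\qed\end{proof}

\subsection{Selling to One Buyer over Time}\label{sec:ledger}

To beat fixed prices, we must sell to the same buyer at several prices. This subsection gives a truthful online way to do so.

Fix $K\ge1$ and a cap $W\in(0,\infty]$. A \emph{supply curve} is a bounded, continuous, strictly increasing function $c(w)$ of $w\in[0,W]$ such that $c(0)=0$ and $c(w)/w^K$ is nonincreasing. A buyer is offered curves $c_1,c_2,\dots$ one at a time. In this subsection, $t$ counts these offers. Define
\[ y_t=c_1+\dots+c_t,\qquad U_t(w)=\int_0^wy_t(u)\,du,\qquad P_t(w)=wy_t(w)-U_t(w). \]
Her \emph{menu} after $t$ offers consists of the outcomes $(y_t(w),P_t(w))$. If $W=\infty$, then $w$ ranges over $[0,\infty)$ and we require $P_t(w)\to\infty$.

Since $P_t(w)=\int_0^wu\,dy_t(u)$, the price $P_t(w)$ increases in both $t$ and $w$, and the average price $P_t(w)/y_t(w)$ increases in $w$. The convexity of $U_t$ and the growth condition on the curves give, for all $u,w\le W$,
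\begin{equation}\label{eq:menu}
u\,y_t(w)-U_t(u)\ \le\ P_t(w)\ \le\ \frac K{K+1}\,w\,y_t(w).
\end{equation}

For a buyer of type $(v,\gamma)$, put $\psi(x)=\min\{vx,\gamma\}$. The points $w\le W$ that satisfy
\[ w\le v\qquad\text{or}\qquad P_t(w)\le\psi(y_t(w)) \]
form an interval $[0,w_t]$. We call $w_t$ her \emph{effective bid}, and we set $x_t=y_t(w_t)$ and $p_t=P_t(w_t)$. At offer $t$ she \emph{purchases} $\Delta_t=x_t-x_{t-1}$ clicks, and her total payment becomes $p_t$. By convention, $x_0=p_0=0$ and $w_0=W$.

\begin{lemma}\label{lem:ledger}
The following hold for every type.
\begin{enumerate}
\item[(a)] The outcome $(x_t,p_t)$ is affordable and maximizes her utility over the menu. Moreover, $x_t\ge y_t(\min\{v,W\})$.
\item[(b)] We have $p_t\ge p_{t-1}$ and $0\le\Delta_t\le(K+1)\,c_t(\min\{w_{t-1},w_t\})$.
\item[(c)] For $0<\lambda<W$, call a purchase \emph{$\lambda$-heavy} if $\Delta_t>2(K+1)c_t(\lambda)$. Such a purchase has $w_t>\lambda$. The $\lambda$-heavy purchases total at most $2vx/\lambda$ clicks, where $x$ is her final number of clicks.
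\end{enumerate}
\end{lemma}

\begin{proof}
(a) The last claim holds because $w_t\ge\min\{v,W\}$. An affordable point has utility $\min\{vy_t,\ vy_t-P_t+\gamma\}$, and $vy_t-P_t$ increases up to $w=v$ and decreases afterwards. All of $[0,w_t]$ is affordable. Utility increases on this interval, because each of its points has $w\le v$ or $P_t(w)\le\gamma$. If some $w>w_t$ is affordable, then so is all of $(w_t,w]$. Every point there lies above $v$ and has a price above $\gamma$, so utility decreases on $[w_t,w]$.

(b) The case $t=1$ is clear, so let $t\ge2$. For any two offers $s$ and $s'$, the definition and continuity give
\begin{equation}\label{eq:compare}
w_s<w_{s'}\quad\Longrightarrow\quad p_s\ge\psi(x_s)\ \text{ and }\ p_{s'}\le\psi(x_{s'}),
\end{equation}
because then $w_s<W$ and $w_{s'}>v$. If $w_t=w_{t-1}$, the claims are immediate.

Suppose that $w_t<w_{t-1}$. Then $\Delta_t\le c_t(w_t)$. Choose $w'\le w_{t-1}$ with $y_t(w')=x_{t-1}$. By \eqref{eq:menu} and \eqref{eq:compare},
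\[ P_t(w')\le w'x_{t-1}-U_{t-1}(w')\le p_{t-1}\le\psi(x_{t-1}). \]
Thus $w_t\ge w'$, so $x_t\ge x_{t-1}$ and $p_t\ge\psi(x_t)\ge\psi(x_{t-1})\ge p_{t-1}$.

Suppose that $w_t>w:=w_{t-1}$. Then clicks and payment clearly increase. Since $\psi(x)/x$ is nonincreasing, \eqref{eq:compare} gives $p_t/x_t\le p_{t-1}/x_{t-1}$. Together with both sides of \eqref{eq:menu}, this yields
\[ w\Delta_t-\int_0^wc_t(u)\,du\ \le\ p_t-p_{t-1}\ \le\ \frac{p_{t-1}}{x_{t-1}}\,\Delta_t\ \le\ \frac K{K+1}\,w\Delta_t . \]
Hence $\Delta_t\le(K+1)c_t(w)$.

(c) Let $\bar c_t(w)=\frac1w\int_0^wc_t(u)\,du$, which is increasing and at most $c_t(w)$. Put $\bar w_t=\max\{w_t,\lambda\}$ and consider the potential
\[ e_t=y_t(\bar w_t)-U_t(\lambda)/\lambda,\qquad e_0=0. \]
We claim that it never decreases, that is, $y_t(\bar w_t)-y_{t-1}(\bar w_{t-1})\ge\bar c_t(\lambda)$. If $t=1$ or $\bar w_t\ge\bar w_{t-1}$, the left side is at least $c_t(\lambda)$. Otherwise $\bar w_{t-1}=w_{t-1}$. With $w=\bar w_t$, part (b) and \eqref{eq:menu} give
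\[ wy_t(w)-U_t(w)\ge p_t\ge p_{t-1}\ge wx_{t-1}-U_{t-1}(w), \]
so the left side is at least $\bar c_t(w)\ge\bar c_t(\lambda)$.

By (b), a $\lambda$-heavy purchase has $w_{t-1},w_t>\lambda$. It therefore raises the potential by $\Delta_t-\bar c_t(\lambda)\ge\Delta_t/2$. At the last such purchase, \eqref{eq:menu} gives $\lambda e_t\le p_t\le vx$.
\qed\end{proof}

Parts (a) and (b) say that we can follow her favorite outcome online, provided that we reserve $K+1$ times the nominal supply. Part (c) bounds the clicks that she takes at a high nominal price. Affordability alone would not give this bound, because the menu reprices old clicks whenever cheaper ones arrive.

\subsection{Ramp Auction}\label{sec:ramp}

A gentle supply curve keeps $K$ small, but it leaks clicks to buyers below the intended price. The leak is small unless the number of buyers grows very fast as the price falls. Let
\[ \kappa=\bigl\lceil\sqrt{\ln n/\ln r}\,\bigr\rceil=\Theta\bigl(\sqrt{\log n/\log\log n}\bigr),\qquad K=10\kappa+1. \]
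Call a class $j\in\{0,\dots,J\}$ \emph{steep} if $N_{j-1+m}>r^{\kappa m}N_{j-1}$ for some integer $m\ge1$.

\begin{lemma}\label{lem:steep}
There are $O(\kappa)$ steep classes.
\end{lemma}

\begin{proof}
Repeatedly take the smallest uncovered steep class $j$, with a witness $m$, and cover $j,\dots,j+m-1$. These intervals are disjoint, and $N$ is nondecreasing between $1$ and $n+1$. So their total length $\ell$ satisfies $r^{\kappa\ell}\le n+1$.
\qed\end{proof}

\begin{algorithm}[tb]
\caption{\; Ramp Auction}\label{alg:ramp}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} the partition. Purchases and payments follow Section~\ref{sec:ledger}, with the cap $W=\max_{i\in S}v_i$.
\STATE Draw $\mu$ uniformly from $\{0,\dots,8\}$.
\FOR{each arriving layer $(b,a)$ such that $j(b)$ is not steep}
\STATE Set $q=r^\mu g_{j(b)}$ and
$\displaystyle c(w)=\frac a{96(K+1)}\Bigl(\frac wW\Bigr)^{1/\ln n}\min\Bigl\{1,\frac wq\Bigr\}^{10\kappa}$.
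\STATE Offer $c$ to the buyers in index order. Stop if their purchases in this layer reach $ab/2$ clicks, in which case the layer is \emph{sold out}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:ramp} handles the classes that are not steep. The factor $(w/W)^{1/\ln n}$ is almost constant on the relevant values. Its purpose is to keep effective bids close to true values. The analysis treats sold and unsold supply separately, as is usual for posted prices~\cite{FGL15}, with Lemma~\ref{lem:ledger}(c) in place of revenue.

\begin{lemma}\label{lem:ramp}
Algorithm~\ref{alg:ramp} is a truthful fractional mechanism. For every good partition,
\[ \sum_{b:\,j(b)\text{ not steep}}A_b\,v(I_b)\le O(\kappa+r^2)\cdot\E[\alg]. \]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:ledger}(b), each purchase in a layer lies in $[0,a/96]$. The layer thus sells at most $ab$ clicks, so the allocation is feasible. By induction on the index, the offers to a buyer depend only on the stream, the coins, and the reports of the sample and of the buyers with smaller indices. Any report of hers leads to a point of the same final menu. Lemma~\ref{lem:ledger}(a) now gives truthfulness.

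Fix a good partition and $\mu$, and let $\alg_\mu$ be the welfare. For every buyer, $y_t(w)/w^{1/\ln n}$ is nondecreasing, which implies $P_t(w)\ge wy_t(w)/D$. Her outcome is affordable, so
\begin{equation}\label{eq:markup}
\text{the effective bid of buyer $i$ is always at most }Dv_i=r^6v_i.
\end{equation}
In a layer with price $q$, call a purchase \emph{heavy} if $q/r<W$ and it is $(q/r)$-heavy. Call it \emph{light} otherwise.

\smallskip\noindent\emph{Light purchases.}
Consider a layer $(b,a)$ whose class $j$ is not steep. By Lemma~\ref{lem:ledger}(b) and \eqref{eq:markup}, a light purchase of buyer $i$ is at most
\[ \frac a{48}\,\min\{1/r,\ r^6v_i/g_j\}^{10\kappa}. \]
Group the buyers by the smallest integer $\ell\ge1$ with $v_i\ge g_{j+7+\ell}$. In group $\ell$, the minimum above is at most $r^{-\ell}$. By \eqref{eq:class}, the group has at most $3N_{j+7+\ell}\le12b\,r^{(8+\ell)\kappa}$ members. So the light purchases total at most
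\[ \frac{ab}4\sum_{\ell\ge1}r^{(8-9\ell)\kappa}\le\frac{ab}4 . \]
Hence the heavy purchases in a sold-out layer total at least $ab/4$.

\smallskip\noindent\emph{Heavy purchases.}
By Lemma~\ref{lem:ledger}(c) and \eqref{eq:markup}, a heavy purchase of buyer $i$ has $q<r^7v_i$. If $\mu=8$, this means $v_i>g_{j-1}$. There are at most $12b$ such buyers, and they purchase at most $ab/8$ clicks. So no layer is sold out when $\mu=8$.

For any $\mu$, sum $q\Delta$ over the heavy purchases $\Delta$ of buyer $i$, who ends with $x_i$ clicks. The purchases with $q\le rv_i$ contribute at most $rv_ix_i$. The others use at most six different prices $q$, and each price contributes at most $2rv_ix_i$ by Lemma~\ref{lem:ledger}(c). The sum is thus at most $13rv_ix_i$. Summing over the buyers gives
\begin{equation}\label{eq:sold}
\sum_{\text{sold-out layers}}abq\le52r\cdot\alg_\mu .
\end{equation}

\smallskip\noindent\emph{Welfare.}
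The left side of the claimed inequality is the sum of $av_i$ over all pairs of a processed layer $(b,a)$ and a buyer $i\in I_b$. Assign such a pair to the largest $\mu\le8$ with $r^\mu g_{j(b)}\le v_i$, and consider the run with that $\mu$.

If the layer is sold out, then $\mu<8$ and so $v_i<rq$. By \eqref{eq:sold}, such pairs contribute at most $52r^2\alg_\mu$. If the layer is not sold out, then buyer $i$ was offered its curve. Since $q\le v_i\le W$ and $v_i\ge g_J\ge W/n^2$, we have $c(v_i)\ge a/(96e^2(K+1))$. By Lemma~\ref{lem:ledger}(a), such pairs contribute at most $96e^2(K+1)\alg_\mu$. Summing over the nine values of $\mu$ proves the lemma.
\qed\end{proof}

\paragraph{Final Mechanism.}
It remains to combine the three auctions.

\begin{proof}[of Theorem~\ref{thm:private}]
The lower bounds are Lemmas~\ref{lem:det} and~\ref{lem:rand}. The top-slot auction gives the upper bound in~(3).

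For (2), toss a fair coin to choose between the top-slot auction and Algorithm~\ref{alg:fixed} with $Q=\{0,\dots,J\}$. By Lemmas~\ref{lem:good} and~\ref{lem:fixed}, the ratio is $O(J+r)=O(\log n/\log\log n)$.

For (1), choose uniformly among the top-slot auction, Algorithm~\ref{alg:fixed} with $Q$ equal to the set of steep classes, and Algorithm~\ref{alg:ramp}. By Lemmas~\ref{lem:good}, \ref{lem:fixed}, \ref{lem:steep} and~\ref{lem:ramp}, the ratio is $O(\kappa+r^2)$. This is $O(\kappa)$ because $r^2=(1+\ln n)^{1/3}$.
\qed\end{proof}

\section{Auctions with Quality Scores}\label{sec:quality}

In a market with many keywords, an ad is relevant to some queries and not to others. Let query $t$ now come with public scores $\beta^t_i\ge0$, so that bidder $i$ has CTR $\beta^t_i\alpha^t_j$ in slot $j$.

\begin{theorem}\label{thm:quality}
With private allowances and quality scores, there is a randomized truthful fractional mechanism with competitive ratio $O(\log^2n)$. Both lower bounds of Lemma~\ref{lem:rand} hold even if every query has one slot and all scores are $0$ or $1$.
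\end{theorem}

The sample no longer reveals the scale of a buyer's value, so \eqref{eq:markup} is not available. Instead, each offer includes a thin supply at unbounded prices, which absorbs the buyer's surplus. We raise the price of the main supply until enough has been absorbed.

\begin{proof}
For the lower bounds, replace query $t$ in the proof of Lemma~\ref{lem:rand} by a batch of $m_t$ single-slot queries of CTR $a_t$, open to disjoint fixed groups of $\lfloor n/m_t\rfloor$ bidders. Each group contains a bidder of value $\nu_t$ with probability at least $1-e^{-3/4}>1/2$. A batch supplies at most $a_t$ clicks per bidder and $m_ta_t$ clicks in total, so the rest of the proof is unchanged.

\smallskip\noindent\emph{Reduction to items.}
For the upper bound, we may assume that $n$ is large, since serving one random bidder for free has ratio $n$. In each layer $(b,a)$, assign the bidders independently and uniformly to $b$ groups. Each group competes for one divisible \emph{item}. A share $s$ of it gives bidder $i$ exactly $sd_i$ clicks, where $d_i=a\beta^t_i$ inside the group and $d_i=0$ outside. Shares that sum to at most $1$ in each item are feasible.

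Each of the $b$ bidders with the largest $\beta^t_iv_i$ is separated from the other $b-1$ with probability at least $1/e$. So we lose at most a factor $e$ by fixing the groups and competing with $\opt'=\sum_{\text{items}}\max_id_iv_i$.

\smallskip\noindent\emph{The mechanism.}
With probability $1/2$, give every item that has exactly one bidder with $d_i>0$ to that bidder for free, and sell nothing else. Otherwise, split the bidders into a sample $S$ and buyers as before. Put $K=\lceil\log_2n\rceil$, $M=3K$ and $W=\infty$, and draw $\mu$ uniformly from $\{0,\dots,M\}$.

The price of an item is $\pi=2^\mu\max_{i\in S}d_iv_i$. Skip the item if $S$ is empty or $\pi=0$. Otherwise approach the buyers with $d_i>0$ in index order, until at least half of the item has been purchased, in which case it is \emph{sold out}. Buyer $i$ is offered the curve
\[ c(w)=h\Bigl(\min\{1,w/q'\}^K+\tfrac1n\,\phi(w/q)\Bigr), \]
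where $h=d_i/(16(K+1))$, $q=\pi/d_i$ and $\phi(z)=\sqrt z/(1+\sqrt z)$.

To define $q'$, consider all offers made to her so far, including this one. Let $X$ be the sum of $2h$ over them, which bounds her clicks. Let $\Phi(w)$ be the part of her price function $P_t(w)$ that comes from their $\phi$-terms. Then $q'$ is the first of $q,2q,4q,\dots$ with
\begin{equation}\label{eq:raise}
\Phi(q'/2)\ge qX/n^3.
\end{equation}
For $w\ge q/4$ and $s=\sqrt{w/q}$, an offer with parameters $h$ and $q$ contributes to $\Phi(w)$ at least
\begin{equation}\label{eq:tail}
\frac hn\cdot\frac w4\bigl(\phi(s^2)-\phi(s^2/4)\bigr)=\frac{hw}{4n}\cdot\frac s{(s+1)(s+2)}\ge\frac{h\sqrt{wq}}{60n}.
\end{equation}
Hence $\Phi$ is unbounded, $q'$ exists, and Lemma~\ref{lem:ledger} applies. Each purchase is a share of at most $1/8$, so the allocation is feasible. The offers to a buyer do not depend on her report, so the mechanism is truthful.

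\smallskip\noindent\emph{Sold-out items.}
Call a purchase heavy if it is $(q'/2)$-heavy. Since $c(q'/2)\le2h/n$, every other purchase is a share of at most $1/(4n)$. So the heavy purchases of a sold-out item have total share at least $1/4$, and they come from at least two buyers.

After a heavy purchase, buyer $i$ has paid more than $\Phi(q'/2)$ and at most $v_iX$. By \eqref{eq:raise}, $q<n^3v_i\le2^Mv_i$. Her heavy purchases with $q\in[2^jv_i,2^{j+1}v_i)$ are $2^{j-1}v_i$-heavy, so they satisfy $\sum q\Delta\le8v_ix_i$ by Lemma~\ref{lem:ledger}(c). Those with $q<v_i$ satisfy $\sum q\Delta\le v_ix_i$. Since $q\Delta$ is $\pi$ times the purchased share, in every run
\begin{equation}\label{eq:sold2}
\sum_{\text{sold-out items}}\pi\le4(8M+1)\,\alg .
\end{equation}

\smallskip\noindent\emph{Raised prices.}
Call an offer to $i$ \emph{blocked} if $q\le v_i<q'$. For $m\ge0$, let $H_m$ be the sum of $h$ over her blocked offers with $q\in(2^{-m-1}v_i,2^{-m}v_i]$. At the last of them, the candidate $q'/2$ failed \eqref{eq:raise}. Therefore, by \eqref{eq:tail},
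\[ \frac{H_m\,v_i\,2^{-(m+3)/2}}{60n}\le\Phi(v_i/4)\le\Phi(q'/4)<\frac{2^{-m}v_iX}{n^3}. \]
Thus $\sum_mH_m=O(X/n^2)$ for her final value of $X$. Now $h$ is proportional to $d_i$, and $v_i\sum_{\text{items}}d_i\le\opt'$. So in every run, the sum of $d_iv_i$ over the blocked offers to all buyers is $O(\opt'/n)$.

\smallskip\noindent\emph{Welfare.}
Take an item for which at least two bidders have $d_i>0$, and rank the bidders by $d_iv_i$. With probability $1/4$, the first bidder $i$ is a buyer and the second is in $S$. In that event, assign the item to the largest $\mu\le M$ with $\pi\le d_iv_i$, and consider the run with that $\mu$.

If $\mu=M$, only $i$ can make a heavy purchase, so the item is not sold out. Hence a sold-out item has $d_iv_i<2\pi$ and is covered by \eqref{eq:sold2}. If the item is not sold out, then $i$ received an offer. Either it was blocked, or $c(v_i)\ge h$ and Lemma~\ref{lem:ledger}(a) applies.

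Summing over $\mu$ and averaging over $S$, the optimal welfare from these items is at most
\[ O\bigl(M(M+K)\bigr)\,\E[\alg]+O(M/n)\,\opt'. \]
The free branch of the mechanism collects the remaining items. Since $M/n\to0$, we get $\opt'=O(\log^2n)\,\E[\alg]$.
\qed\end{proof}

\section{Conclusion}\label{sec:con}

The constant-factor guarantees known for mixed bidders depend on seeing the supply in advance. When queries arrive online, private allowances force a loss that grows with the market. For ad-independent CTRs, we determined its order for randomized mechanisms, both fractional and integral, and for deterministic integral ones.

Two gaps remain. With quality scores, the optimal ratio of randomized fractional mechanisms lies between $\Omega(\sqrt{\log n/\log\log n})$ and $O(\log^2n)$. For deterministic fractional mechanisms with ad-independent CTRs, the same lower bound holds, but our only upper bound is $2n$. Our lower bounds also do not cover mechanisms that pay the bidders, or mechanisms that are truthful only for the expectation of the realized utility \eqref{eq:utility}.

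\begin{thebibliography}{13}

\bibitem{ABM19}
Aggarwal, G., Badanidiyuru, A., Mehta, A.: Autobidding with constraints. In: WINE (2019)

\bibitem{AMP23}
Alimohammadi, Y., Mehta, A., Perlroth, A.: Incentive compatibility in the auto-bidding world. In: EC (2023). arXiv:2301.13414

\bibitem{BBR10}
Babaioff, M., Blumrosen, L., Roth, A.: Auctions with online supply. In: EC (2010). arXiv:0905.3429

\bibitem{DSS18}
Devanur, N.R., Sivan, B., Syrgkanis, V.: Truthful multi-parameter auctions with online supply: an impossible combination. In: SODA (2018). arXiv:1511.03699

\bibitem{Edm70}
Edmonds, J.: Submodular functions, matroids, and certain polyhedra. In: Combinatorial Structures and Their Applications, pp. 69--87. Gordon and Breach (1970)

\bibitem{FFHK05}
Feige, U., Flaxman, A., Hartline, J.D., Kleinberg, R.: On the competitive ratio of the random sampling auction. In: WINE (2005)

\bibitem{FGL15}
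Feldman, M., Gravin, N., Lucier, B.: Combinatorial auctions via posted prices. In: SODA (2015)

\bibitem{GMP13}
Goel, G., Mirrokni, V., Paes Leme, R.: Clinching auctions with online supply. In: SODA (2013). arXiv:1210.1456

\bibitem{Lv23}
Lv, H., Zhang, Z., Zheng, Z., Liu, J., Yu, C., Liu, L., Cui, L., Wu, F.: Utility maximizer or value maximizer: Mechanism design for mixed bidders in online advertising. In: AAAI, pp. 5789--5796 (2023)

\bibitem{MS06}
Mahdian, M., Saberi, A.: Multi-unit auctions with unknown supply. In: EC (2006)

\bibitem{Mye81}
Myerson, R.B.: Optimal auction design. Math. Oper. Res. \textbf{6}(1), 58--73 (1981)

\bibitem{WCN17}
Wilkens, C.A., Cavallo, R., Niazadeh, R.: GSP: the Cinderella of mechanism design. In: WWW, pp. 25--32 (2017)

\bibitem{XPXY24}
Xu, C., Peng, C., Xu, C., Yang, Z.: Sponsored search auction design beyond single utility maximization. arXiv:2406.05988 (2024)

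\end{thebibliography}
\end{document}
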